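\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{asm}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\newcommand\RR{\mathbb R}
\newcommand\ZZ{\mathbb Z}
\newcommand\T{\mathsf T}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\abs[1]{\lvert#1\rvert}
\renewcommand\vec[1]{\boldsymbol{#1}}
\newcommand\va{\vec a}
\newcommand\vd{\vec d}
\newcommand\vu{\vec u}
\newcommand\vv{\vec v}
\newcommand\vw{\vec w}
\newcommand\vx{\vec x}
\newcommand\vA{\vec A}
\newcommand\vphi{\vec\phi}
\newcommand\vth{\vec\theta}
\newcommand\sF{\mathcal F}
\newcommand\sH{\mathcal H}
\newcommand\sP{\mathcal P}
\newcommand\sQ{\mathcal Q}
\newcommand\sR{\mathcal R}
\newcommand\sS{\mathcal S}
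\newcommand\sT{\mathcal T}
\newcommand\sW{\mathcal W}
\newcommand\sY{\mathcal Y}
\newcommand\sZ{\mathcal Z}
\newcommand\reg{\mathrm{Regret}}
\renewcommand\leq{\leqslant}
\renewcommand\geq{\geqslant}

\title{Hierarchical Partitioning Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under exp-concave losses, Mattern's Hierarchical Partitioning Forecaster has regret $O(nk\log T)$ against every piecewise linear forecaster with $n$ features and $k$ pieces taken from one fixed hierarchical partition.
Under the same assumptions we give a deterministic polynomial-time forecaster that keeps this guarantee and also competes with \emph{sums} of such forecasters on different hierarchies, which may change over time.
A competitor is built from edits, each adding a weight vector on one segment from some round on.
If the edits have total norm $V$ and at most $s$ segments overlap, the regret is $\tilde O(n+(nsV^2T)^{1/3})$.
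If the competitor is quantized, the regret is polylogarithmic in $T$: it is $\tilde O(\sqrt{ns}\,(1+V)/\rho)$ for forecasts on a grid of spacing $\rho$, and $\tilde O(\sqrt s\,(1+V))$ for weights from any fixed finite codebook and arbitrary real features.
In particular, the regret against the best joint pruning and labeling of $M$ voting trees with $H$ levels is $\tilde O(k\sqrt{MH})$, where $k$ is the total number of leaves kept.
All bounds hold for individual sequences.
The terms $(nsV^2T)^{1/3}$ and $\sqrt{ns}\,V/\rho$ are optimal up to logarithmic factors.
\end{abstract}

\section{Introduction}

\paragraph{Background.}
A tree lets a sequential forecaster specialize to parts of its input space without deciding in advance which parts matter.
Context Tree Weighting \cite{ctw} and its relatives \cite{helmbold,kozat} predict almost as well as the best pruning of a given tree.
Mattern \cite{mattern} obtains such a result for general exp-concave losses by local learning.
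His competitor, a Constant Partitioning Forecaster (CPF), selects a partition $\sP$ from a hierarchical partition $\sH$ and uses a fixed linear forecaster on each segment.
Theorem~2 of \cite{mattern} bounds the regret by
\begin{equation}\label{eq:source}
    (A\abs\sP+C_{\sH,\sP}/\eta)(1+\log T),\qquad A:=64n(1/\eta+GD),
\end{equation}
where $C_{\sH,\sP}$ counts the divisible segments at or above $\sP$ and the other quantities are those of Assumption~\ref{asm:reg} below.

This bound charges every segment in full, however simply the forecasters on different segments are related.
The charge becomes prohibitive for a \emph{forest}, a sum of CPFs on $M$ different hierarchies, which is the form of random forests and boosted trees.
If every tree has $c$ leaves, the forest has $Mc$ weight vectors, but as a single CPF it can need $c^M$ segments.
Shifting competitors, a direction proposed in \cite{mattern}, raise the same issue, because one change can affect many segments.

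Earlier work covers parts of this problem.
Specialists \cite{freund,hazanseshadhri,herbster} track competitors that are constant on pieces of space and time, and they pay for each piece.
Locally adaptive methods \cite{kuzborskij,liautaud24,liautaud25} exploit the smoothness of a scalar function on one tree.
For a single drifting weight vector with path length $V$, the optimal regret has order $T^{1/3}V^{2/3}$ up to logarithms \cite{baby,wang}, with dimension factor $n^{1/3}$ \cite{li}.
Online forests that aggregate each tree separately \cite{amf} compete with the average loss of the trees, which can be much larger than the loss of their average.

Competing with a forest is a sparse regression problem whose features, the indicators of segments, can be arbitrarily correlated.
Exponential weights with a sparsity prior has logarithmic regret \cite{gerchinovitz}, but is not known to run in polynomial time.
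Online boosting \cite{boosting} and first-order methods are efficient, with guarantees of order $\sqrt T$ at best.
A Newton step on all segments pays for the entire hierarchies rather than for the leaves the competitor uses.
We know of no earlier polynomial-time forecaster whose regret against voting forests is polylogarithmic in $T$ and polynomial in the number of trees, their height and the number of leaves used.

\paragraph{Outline and Contribution.}
Section~\ref{sec:notation} fixes the setting and defines our competitors.
We then make three contributions.

First, Section~\ref{sec:meta} gives a meta-algorithm whose linearized regret is bounded by two $\ell_1$-norms, that of the competitor's coefficients and that of the differences between its forecasts and ours.
The bound needs no condition on correlations.
The algorithm is an instance of defensive forecasting \cite{vovk}; what we add is the choice of tests and their analysis.
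An offline precursor is the projection argument for the Lasso with correlated features in \cite{dalalyan}.

Second, Section~\ref{sec:forest} proves the main result, Theorem~\ref{thm:main}.
It implies \eqref{eq:source}, sharpens it for CPFs whose forecasters are similar, and extends it to forests and to shifting competitors.
Its polylogarithmic bound for quantized competitors rests on a simple fact: on a grid, an $\ell_1$-distance is at most a multiple of the squared distance, which exp-concavity pays for.

Third, Section~\ref{sec:lower} gives matching lower bounds.

There are two limitations.
For forests with unrestricted real weights our rate is $T^{1/3}$.
This is optimal in terms of the norm $V$, but we do not obtain logarithmic regret in terms of the number of leaves.
Also, our work per round grows polynomially with the number of rounds, whereas that of \cite{mattern} does not grow.

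\section{Basic Notation and Definitions}
\label{sec:notation}

\paragraph{General Notation.}
Vectors and matrices are bold, $\norm\cdot$ is the Euclidean norm, $\vec e_i$ is the $i$-th unit vector and $[m]:=\{1,\dots,m\}$.
Logarithms are natural unless a base is shown.
In the abstract, $\tilde O$ hides logarithmic factors and the constants $\eta,G,D$.

\paragraph{Sequential Forecasting.}
In round $t$ we observe side information $z_t\in\sZ$ and features $\vx_t\in\RR^n$.
We forecast a point $y_t$ of the interval $\sY_t:=\{\vw^\T\vx_t:\vw\in\sW\}$ and then observe the loss function $\ell_t$.
The regret against forecasts $f_t\in\sY_t$ on a set $\sT$ of rounds is
\[
    \reg(\sT):=\sum_{t\in\sT}(\ell_t(y_t)-\ell_t(f_t)).
\]
Throughout we use the regularity conditions of \cite{mattern}.

\begin{asm}\label{asm:reg}
The set $\sW\subset\RR^n$ is compact and convex with diameter at most $D$.
On $\sY_t$ the loss $\ell_t$ is differentiable, $e^{-\eta\ell_t}$ is concave and $\abs{\ell_t'}\cdot\norm{\vx_t}\leq G$.
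\end{asm}

We take $\norm{\vx_t}\leq1$.
This is a normalization: dividing $\vx_t$ by $\max\{1,\norm{\vx_t}\}$ and rescaling the argument of $\ell_t$ preserves $\eta,G,D$.
The setting of \cite{mattern} is recovered by letting $z_t$ be the original feature vector.
We fix a point $\vw_0\in\sW$ and put
\[
    \kappa:=\max\{4GD,1/\eta\}.
\]

For $y,f\in\sY_t$ the number $a=\ell_t'(y)(y-f)$ satisfies $\abs a\leq GD\leq\kappa/4$.
Since $e^{-\ell_t/\kappa}$ is concave, $\ell_t(y)-\ell_t(f)\leq\kappa\log(1+a/\kappa)\leq a-a^2/(4\kappa)$, as in \cite{hak}.
Define $g_t:=0$ if $y_t$ minimizes $\ell_t$ on $\sY_t$, and $g_t:=\ell_t'(y_t)$ otherwise.
In both cases
\begin{equation}\label{eq:curv}
    \ell_t(y_t)-\ell_t(f)\leq g_t(y_t-f)-\frac{g_t^2(y_t-f)^2}{4\kappa}\qquad\text{for all }f\in\sY_t.
\end{equation}
By convexity, $g_t\leq0$ if $y_t=\min\sY_t$, and $g_t\geq0$ if $y_t=\max\sY_t$.

\paragraph{Segments and Tiles.}
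A \emph{hierarchical partition} $\sH$ is a finite tree of non-empty sets, called \emph{segments}.
Its root is $\sZ$ and has level $1$, and every inner node is partitioned by its two or more children.
A partition $\sP\subseteq\sH$ of $\sZ$ is \emph{induced} by $\sH$.
A \emph{CPF} consists of an induced partition and weights $\vw_\sS\in\sW$, and forecasts $\vw_\sS^\T\vx_t$ when $z_t\in\sS\in\sP$.
The \emph{tile} of a segment $\sS\in\sH$ and an interval $I$ of rounds is the set $\{t\in I:z_t\in\sS\}$.
Its level is that of $\sS$.

\paragraph{Edited Forecasters.}
Besides $\sH$ we are given a family $\sF$ of subsets of $\sZ$ with \emph{overlap} $s\geq1$, meaning that every $z\in\sZ$ lies in at most $s$ members.
For example, a union of $M$ hierarchical partitions with at most $H$ levels has overlap $MH$.
No other structure is required of $\sF$.

\begin{dfn}\label{dfn:edited}
An \emph{edited forecaster} is given by a base vector $\vw\in\sW$ and finitely many \emph{edits} $(\sR_i,t_i,\vth_i)\in\sF\times\mathbb N\times\RR^n$.
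Its weight vector and forecast in round $t$, and its \emph{cost}, are
\[
    \vw_t^*:=\vw+\sum_{i:\,z_t\in\sR_i,\ t_i\leq t}\vth_i,\qquad f_t:=\vx_t^\T\vw_t^*,\qquad V:=\sum_i\norm{\vth_i}.
\]
It is \emph{admissible} on a set of rounds if $f_t\in\sY_t$ in each of them.
\end{dfn}

A forest has one edit per leaf, with $t_i=1$.
An edit with $t_i>1$ is a shift, and it is charged once however many leaves it meets.

\section{Meta-Algorithm}
\label{sec:meta}

\subsection{Forecasting against Tests}

A \emph{test} $\psi$ announces a continuous function $\psi_t:\sY_t\to\RR$ before we forecast in round $t$.
Think of it as a bet of size $\psi_t(y_t)$ on the sign of $g_t$.
Algorithm~\ref{alg:meta} forecasts so that the combined capital of its tests cannot grow.
It builds the tests from $b$ streams of feature maps $\vphi_t^l:\sY_t\to\RR^d$, $l\in[b]$, which are revealed at the start of round $t$.
Written without an argument, $\vphi_t^l$ means $\vphi_t^l(y_t)$.

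\begin{alg}[Meta-algorithm]\label{alg:meta}
\textbf{Input:} a horizon $\bar m$, a number $L\geq1$, the $b$ streams and one additional test $\psi^0$.

For each stream, dropping the index $l$, define
\[
    \vA_t:=L\vec I+\sum_{\tau\leq t}g_\tau^2\vphi_\tau\vphi_\tau^\T,\qquad\norm\va_{(t)}:=\sqrt{\va^\T\vA_t^{-1}\va}.
\]
The \emph{probes} of the stream are the pairs $(\vec e_i,0)$ for $i\in[d]$ and the pairs $(\vphi_t,t)$ with $\vphi_t\neq\vec0$.
A probe $(\va,t_0)$ yields two tests, which vanish for $t\leq t_0$ and afterwards are
\[
    \psi_t(y)=\pm\sqrt L\cdot\frac{\va^\T\vA_{t-1}^{-1}\vphi_t(y)}{\norm\va_{(t_0)}}.
\]
Every test, including $\psi^0$, starts with capital $\omega_\psi=1$.
For $t=1,\dots,\bar m$:
\begin{enumerate}[nosep]
    \item Let $F_t(y):=\sum_\psi\omega_\psi\psi_t(y)$.
    \item If $F_t(\min\sY_t)\geq0$, output $y_t=\min\sY_t$. Otherwise, if $F_t(\max\sY_t)\leq0$, output $y_t=\max\sY_t$. Otherwise output a zero of $F_t$.
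    \item Observe $\ell_t$ and multiply each $\omega_\psi$ by $1+g_t\psi_t(y_t)$.
\end{enumerate}
\end{alg}

The zero in step~2 exists by continuity.
If all feature maps so far vanish in coordinate $i$, then $\vA_{t-1}\vec e_i=L\vec e_i$ and the tests of $(\vec e_i,0)$ vanish too.
Coordinates can therefore be created when they are first used.

\subsection{Analysis}

\paragraph{Overview.}
We first show that no test makes a large profit.
We deduce that a Newton iterate driven by the numbers $g_t$ moves little in the direction of any probe.
A summation by parts then turns these finitely many estimates into one that holds in every direction.

\paragraph{Technical Constraints.}
For the rest of this section we require the following.

\begin{asm}\label{asm:meta}
The maps $\vphi_t^l$ are continuous, $\abs{g_t}\cdot\norm{\vphi_t^l}\leq\frac12$ and $\abs{g_t\psi_t^0(y_t)}\leq\frac12$ for all $t$ and $l$.
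Moreover $2b(d+\bar m)+1\leq e^L$.
\end{asm}

\paragraph{Tests and Probes.}
The first lemma is the usual argument of defensive forecasting.

\begin{lem}[Tests]\label{lem:tests}
For every test $\psi$ and every $m\leq\bar m$,
\[
    \sum_{t\leq m}g_t\psi_t(y_t)\leq L+\sum_{t\leq m}g_t^2\psi_t(y_t)^2.
\]
\end{lem}
\begin{proof}
For a test of a probe $(\va,t_0)$ and $t>t_0$, Cauchy--Schwarz and $\vA_{t-1}\succeq\vA_{t_0}\succeq L\vec I$ give
\[
    \abs{g_t\psi_t(y_t)}\leq\sqrt L\,\abs{g_t}\,\norm{\vphi_t}_{(t-1)}\leq\abs{g_t}\,\norm{\vphi_t}\leq\tfrac12.
\]
The same bound holds for $\psi^0$, so all capitals stay positive.
In round $t$ their sum changes by $g_tF_t(y_t)$, which is at most $0$ by step~2 and the sign of $g_t$ at the endpoints.
There are at most $e^L$ tests, so each satisfies $\prod_{t\leq m}(1+g_t\psi_t(y_t))\leq e^L$.
Now use $\log(1+a)\geq a-a^2$ for $\abs a\leq\frac12$.
\end{proof}

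Fix a stream and let $\vv_t:=\sum_{\tau\leq t}g_\tau\vA_{\tau-1}^{-1}\vphi_\tau$.

\begin{lem}[Probes]\label{lem:probes}
For every probe $(\va,t_0)$ and $t_0\leq m\leq\bar m$,
\[
    \abs{\va^\T(\vv_m-\vv_{t_0})}\leq3\sqrt L\,\norm\va_{(t_0)}.
\]
\end{lem}
\begin{proof}
By the Sherman--Morrison formula and $g_t^2\norm{\vphi_t}_{(t-1)}^2\leq\frac14$,
\[
    \norm\va_{(t-1)}^2-\norm\va_{(t)}^2
    =\frac{g_t^2(\va^\T\vA_{t-1}^{-1}\vphi_t)^2}{1+g_t^2\norm{\vphi_t}_{(t-1)}^2}
    \geq\frac45\,g_t^2(\va^\T\vA_{t-1}^{-1}\vphi_t)^2.
\]
The left side telescopes over $t_0<t\leq m$.
Hence both tests of the probe have $\sum_{t\leq m}g_t^2\psi_t(y_t)^2\leq\frac54L$.
Lemma~\ref{lem:tests} now gives $\pm\sqrt L\,\va^\T(\vv_m-\vv_{t_0})/\norm\va_{(t_0)}\leq\frac94L$.
\end{proof}

\paragraph{Linearized Loss.}
We arrive at the inequality on which the rest of the paper relies.

\begin{thm}[Linearized Loss]\label{thm:meta}
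Under Assumption~\ref{asm:meta}, for every stream of Algorithm~\ref{alg:meta}, every $m\leq\bar m$ and every $\vu\in\RR^d$,
\begin{equation}\label{eq:meta}
    \sum_{t\leq m}g_t\vu^\T\vphi_t\leq3L\norm\vu_1+3\sqrt L\sum_{t\leq m}g_t^2\,\norm{\vphi_t}_{(t)}\,\abs{\vu^\T\vphi_t}.
\end{equation}
Furthermore, $\sqrt L\,\norm{\vphi_t}_{(t)}\leq\norm{\vphi_t}$.
\end{thm}
\begin{proof}
We have
\[
    \sum_{\tau\leq m}g_\tau\vphi_\tau
    \overset{\text{(a)}}=\sum_{\tau\leq m}\vA_{\tau-1}(\vv_\tau-\vv_{\tau-1})
    \overset{\text{(b)}}=L\vv_m+\sum_{t\leq m}g_t^2\vphi_t\vphi_t^\T(\vv_m-\vv_t),
\]
where (a) is the definition of $\vv_\tau$, and (b) expands $\vA_{\tau-1}$ and exchanges the sums.
Take the inner product with $\vu$.
Lemma~\ref{lem:probes} gives $\norm{\vv_m}_\infty\leq3$, because $\norm{\vec e_i}_{(0)}=L^{-1/2}$.
It also gives $\abs{\vphi_t^\T(\vv_m-\vv_t)}\leq3\sqrt L\,\norm{\vphi_t}_{(t)}$.
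This proves \eqref{eq:meta}, and the last claim follows from $\vA_t\succeq L\vec I$.
\end{proof}

\section{Learning Linear Forests}
\label{sec:forest}

\paragraph{Overview.}
We instantiate Algorithm~\ref{alg:meta} twice, for real-valued and for quantized competitors.
We then run both learners on the tiles of $\sH$ and prove the main theorem.
Finally we construct rounding schemes and apply the theorem to forests.

\paragraph{Lifting.}
Both learners have a horizon $\bar m=2^j$ and number their own rounds $1,2,\dots$.
An edited forecaster restricted to a subsequence of rounds is again an edited forecaster, of no larger cost, so this renumbering is harmless.

A \emph{block} is a pair $(\sR,J)$ of a set $\sR\in\sF$ and a dyadic subinterval $J$ of $[2^j]$.
It is active in round $t$ if $z_t\in\sR$ and $t\in J$.
At most $p:=s(j+1)$ blocks are active in a round.
We give $n$ coordinates to each block that is ever active.
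For $\vx\in\RR^n$ let $\vec E_t\vx$ hold a copy of $\vx$ in each block active in round $t$ and zeros elsewhere, so that $\norm{\vec E_t\vx}\leq\sqrt p\,\norm\vx$.

A suffix of $[2^j]$ is a disjoint union of at most $j+1$ dyadic intervals.
For each edit of an edited forecaster, place $\vth_i$ in the blocks formed by $\sR_i$ and the intervals that make up $\{t_i,\dots,2^j\}$.
Summing over edits yields a vector $\vth$ with
\begin{equation}\label{eq:lift}
    \vx^\T\vw_t^*=\vx^\T\vw+\vth^\T\vec E_t\vx\quad\text{for all }\vx,t,
    \qquad\norm\vth_1\leq(j+1)\sqrt n\,V.
\end{equation}
Our learners use $b\leq n$ streams with $d\leq1+n+np2^j$ coordinates.
Thus $L:=\log(9n^2p2^j)$ meets the last condition of Assumption~\ref{asm:meta}.

\subsection{Sequential Learner for Real-Valued Competitors}

The \emph{real learner} with parameter $\epsilon\in(0,1]$ is Algorithm~\ref{alg:meta} with $\psi^0=0$ and the single stream
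\[
    \vphi_t(y):=\left(\frac{y-\vw_0^\T\vx_t}\kappa,\ \frac D\kappa\,\vx_t,\ \frac\epsilon{4G\sqrt p}\,\vec E_t\vx_t\right).
\]

\begin{lem}[Real Learner]\label{lem:real}
For $1\leq m\leq2^j$ and every edited forecaster of cost $V$ that is admissible on $[m]$, the real learner satisfies
\[
    \reg([m])\leq24\kappa nL(1+\log m)+\frac X\epsilon+\kappa\epsilon^2m,
    \qquad X:=12L(j+1)\sqrt{np}\,GV.
\]
\end{lem}
\begin{proof}
After multiplication by $g_t$, each of the three parts of $\vphi_t$ has norm at most $\frac14$.
So Assumption~\ref{asm:meta} holds.
Let
\[
    \vu:=\left(\kappa,\ -\frac\kappa D(\vw-\vw_0),\ -\frac{4G\sqrt p}\epsilon\,\vth\right).
\]
By \eqref{eq:lift} we have $\vu^\T\vphi_t=y_t-f_t$ and $3L\norm\vu_1\leq6\kappa nL+X/\epsilon$.
Therefore
\begin{align*}
    \reg([m])
    &\overset{\text{(a)}}\leq3L\norm\vu_1+\sum_{t\leq m}g_t^2\left(3\sqrt L\,\norm{\vphi_t}_{(t)}\abs{y_t-f_t}-\frac{(y_t-f_t)^2}{4\kappa}\right)\\
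    &\overset{\text{(b)}}\leq3L\norm\vu_1+9\kappa L\sum_{t\leq m}g_t^2\norm{\vphi_t}_{(t)}^2\\
    &\overset{\text{(c)}}\leq3L\norm\vu_1+9\kappa L\log\det(\vA_m/L)\\
    &\overset{\text{(d)}}\leq3L\norm\vu_1+9\kappa L\left((n+1)\log(1+m)+\frac{\epsilon^2m}{16L}\right).
\end{align*}
Here (a) combines \eqref{eq:curv} and \eqref{eq:meta}, (b) maximizes over $\abs{y_t-f_t}$, and (c) uses $g_t^2\norm{\vphi_t}_{(t)}^2=1-\det\vA_{t-1}/\det\vA_t$ and $1-a\leq\log(1/a)$.
Step (d) is Hadamard's inequality, with the first $n+1$ diagonal entries bounded by $1+m$ and $\log(1+a)\leq a$ applied to the others.
The claim follows from $\log(1+m)\leq1+\log m$.
\end{proof}

\subsection{Sequential Learner for Quantized Competitors}

Step (b) above is costly when $\abs{y_t-f_t}$ is small but not zero.
For a quantized competitor we can avoid this by applying \eqref{eq:meta} to a rounded forecast, which agrees exactly with the competitor whenever it is close.

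\begin{dfn}\label{dfn:round}
A \emph{rounding scheme} with $b\leq n$ parts and constant $K\geq1/D$ assigns to $\vx_t$ a decomposition $\vx_t=\vx_t^1+\dots+\vx_t^b$ with $\norm{\vx_t^l}\leq\norm{\vx_t}$, and a continuous piecewise linear map $\hat\vw_t:\sY_t\to\sW$.
It \emph{fits} a vector $\vw^*$ in round $t$ if $f:=\vx_t^\T\vw^*$ lies in $\sY_t$ and for all $y\in\sY_t$,
\begin{align}
    \abs{y-\vx_t^\T\hat\vw_t(y)}&\leq\abs{y-f},\label{eq:fit1}\\
    \sum_{l\leq b}\norm{\vx_t^l}\cdot\abs{(\hat\vw_t(y)-\vw^*)^\T\vx_t^l}&\leq K(y-f)^2.\label{eq:fit2}
\end{align}
\end{dfn}

Section~\ref{sec:choose} constructs schemes for grids and for codebooks.
Given a scheme, put $\alpha:=1/(24\kappa K\sqrt{p+2})$.
The \emph{quantized learner} is Algorithm~\ref{alg:meta} with
\[
    \vphi_t^l(y):=\alpha\left(\frac{(\hat\vw_t(y)-\vw_0)^\T\vx_t^l}D,\ \vx_t^l,\ \vec E_t\vx_t^l\right),
    \qquad\psi_t^0(y):=\frac{y-\vx_t^\T\hat\vw_t(y)}{8\kappa}.
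\]
Its own forecasts are not rounded.

\begin{lem}[Quantized Learner]\label{lem:quant}
Let $m\leq2^j$ and consider an edited forecaster of cost $V$ such that the scheme fits $\vw_t^*$ in every round $t\leq m$.
Then the quantized learner satisfies
\[
    \reg([m])\leq8\kappa L+72\,\kappa bKL\sqrt{n(p+2)}\,\bigl(2D+(j+1)V\bigr).
\]
\end{lem}
\begin{proof}
We have
\begin{equation}\label{eq:phinorm}
    \norm{\vphi_t^l}\leq\alpha\sqrt{p+2}\,\norm{\vx_t^l}=\frac{\norm{\vx_t^l}}{24\kappa K}.
\end{equation}
Hence $\abs{g_t}\norm{\vphi_t^l}\leq GD/(24\kappa)$.
Also $\abs{g_t\psi_t^0(y_t)}\leq GD/(8\kappa)$, so Assumption~\ref{asm:meta} holds.

Write $r_t:=\vx_t^\T\hat\vw_t(y_t)$ and $Q:=\sum_{t\leq m}g_t^2(y_t-f_t)^2$.
We split $y_t-f_t$ into $y_t-r_t$ and $r_t-f_t$.

\medskip\noindent\textit{The rounding error.}
Lemma~\ref{lem:tests} for $\psi^0$ and \eqref{eq:fit1} give
\[
    \sum_{t\leq m}g_t(y_t-r_t)\leq8\kappa L+\frac Q{8\kappa}.
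\]

\noindent\textit{The rounded forecast.}
Let $\vu:=\alpha^{-1}(D,\ -(\vw-\vw_0),\ -\vth)$.
By \eqref{eq:lift},
\[
    \vu^\T\vphi_t^l=(\hat\vw_t(y_t)-\vw_t^*)^\T\vx_t^l,\qquad
    \norm\vu_1\leq\alpha^{-1}\sqrt n\,(2D+(j+1)V).
\]
Consequently,
\begin{align*}
    \sum_{t\leq m}g_t(r_t-f_t)=\sum_{l\leq b}\sum_{t\leq m}g_t\vu^\T\vphi_t^l
    &\overset{\text{(a)}}\leq3bL\norm\vu_1+3\sum_{t\leq m}g_t^2\sum_{l\leq b}\norm{\vphi_t^l}\,\abs{\vu^\T\vphi_t^l}\\
    &\overset{\text{(b)}}\leq3bL\norm\vu_1+\frac Q{8\kappa},
\end{align*}
where (a) is Theorem~\ref{thm:meta} for each stream and (b) uses \eqref{eq:phinorm} and \eqref{eq:fit2}.

\medskip
Add the two estimates.
The term $Q/(4\kappa)$ cancels against the quadratic term of \eqref{eq:curv}, leaving $8\kappa L+3bL\norm\vu_1$.
\end{proof}

\subsection{Analysis}

We combine the two learners and the Online Newton Step (ONS, Appendix~\ref{app}) as specialists \cite{freund}, starting new copies in every round as in \cite{hazanseshadhri}.

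\begin{alg}[Forest forecaster]\label{alg:main}
\textbf{Input:} $\sH$, $\sF$ and a rounding scheme.
For $t=1,2,\dots$, with $j:=\lfloor\log_2t\rfloor$:
\begin{enumerate}[nosep]
    \item For each $\sS\in\sH$ that contains $z_t$, start experts $i=1,\dots,j+3$.
    Expert $1$ is ONS, expert $2$ is the quantized learner, and expert $i\geq3$ is the real learner with $\epsilon=2^{3-i}$.
    Experts $i\geq2$ have horizon $2^j$ and are retired after round $2^{j+1}-1$.
    If $\sS$ has level $h$, expert $i$ gets weight $\beta=1/\bigl(t(t+1)\,h(h+1)\,i(i+1)\bigr)$.
    \item An expert is \emph{awake} if it has been started, is not retired and its segment contains $z_t$.
    Output the $\beta$-weighted average $y_t$ of the forecasts $y_t^e$ of the awake experts $e$.
    \item Observe $\ell_t$. Pass it to each awake expert $e$ and multiply $\beta_e$ by $\exp(\eta(\ell_t(y_t)-\ell_t(y_t^e)))$.
\end{enumerate}
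\end{alg}

The algorithm is deterministic and knows neither $T$ nor the competitor's cost.
Each function $F_t$ is piecewise linear with breakpoints among those of $\hat\vw_t$, so its zero can be computed exactly.
The number of operations in round $t$ is therefore polynomial in $t$, $n$, $s$, the number of levels of $\sH$ and the time needed to write down the rounding scheme.
We count as operations real arithmetic with elementary functions, evaluating $\ell_t$ and $\ell_t'$, listing the sets that contain $z_t$, and minimizing a linear or convex quadratic function over $\sW$.

\begin{thm}[Forest Loss]\label{thm:main}
There is a universal constant $C$ such that, under Assumption~\ref{asm:reg}, Algorithm~\ref{alg:main} has the following guarantees on every sequence.
Let $\sT\subseteq[T]$ be any tile, with level $h$ and $m\geq1$ rounds, and put $\lambda:=\log(3nshT)$.
Consider any edited forecaster of cost $V$ that is admissible on $\sT$.
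\begin{enumerate}[label=(\roman*)]
    \item If it has no edits, then
    \[
        \reg(\sT)\leq2\kappa n(1+\log m)+\frac1\eta\log\bigl(2T(T+1)h(h+1)\bigr).
    \]
    \item In general,
    \[
        \reg(\sT)\leq C\lambda^3\left(\kappa n+(\kappa nsG^2V^2m)^{1/3}\right).
    \]
    \item If the rounding scheme fits $\vw_t^*$ in every round $t\in\sT$, then
    \[
        \reg(\sT)\leq C\lambda^4\,\kappa bK\sqrt{ns}\,(D+V).
    \]
\end{enumerate}
\end{thm}
\begin{proof}
Let $\sS$ be the segment of the tile.

\medskip\noindent\textit{Part (i).}
Take the ONS expert started for $\sS$ in round $\min\sT$.
Up to round $\max\sT$ it is awake exactly on $\sT$.
Add the bounds of Lemmas~\ref{lem:spec} and \ref{lem:ons} in the appendix.

\medskip\noindent\textit{Epochs.}
For the other parts, split $\sT$ into the non-empty sets $\sT_j:=\sT\cap[2^j,2^{j+1})$ and let $m_j:=\abs{\sT_j}\leq2^j$.
There are $O(\lambda)$ of them.
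Up to round $\max\sT_j$, every expert started for $\sS$ in round $\min\sT_j$ is awake exactly on $\sT_j$.
By Lemma~\ref{lem:spec}, our loss on $\sT_j$ exceeds that of any such expert by $O(\lambda/\eta)=O(\kappa\lambda)$.
These experts have $j+1=O(\lambda)$, $L=O(\lambda)$ and $p=O(s\lambda)$.

\medskip\noindent\textit{Part (ii).}
Take $X=O(\lambda^{5/2}\sqrt{ns}\,GV)$ from Lemma~\ref{lem:real} and set $\epsilon^*:=(X/(\kappa m_j))^{1/3}$.
If $\epsilon^*>1$, then directly
\[
    \reg(\sT_j)\leq GDm_j\leq\kappa m_j\leq X^{2/3}(\kappa m_j)^{1/3}.
\]
Otherwise let $\epsilon$ be the least power of two that is at least $\max\{\epsilon^*,m_j^{-1/2}\}$.
It lies in $[2^{-j},1]$, so one of the experts uses it, and
\[
    X/\epsilon+\kappa\epsilon^2m_j\leq5X^{2/3}(\kappa m_j)^{1/3}+4\kappa.
\]
With Lemma~\ref{lem:real}, both cases give $\reg(\sT_j)=O\bigl(\lambda^2\kappa n+\lambda^{5/3}(\kappa nsG^2V^2m)^{1/3}\bigr)$.
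Sum over $j$.

\medskip\noindent\textit{Part (iii).}
Lemma~\ref{lem:quant} and $KD\geq1$ give $\reg(\sT_j)=O\bigl(\lambda^{5/2}\kappa bK\sqrt{ns}\,(D+V)\bigr)$.
Sum over $j$.
\end{proof}

Part (i) is a standard use of specialists, and parts (ii) and (iii) are the new content.
As the bounds hold for all tiles at once, they can be added over any division of $[T]$ into tiles, with a different competitor and the best of the three bounds on each.
For example, a CPF that changes over time pays the bound (i) only for the segments that are created or receive a new weight.
For fixed CPFs we recover \eqref{eq:source} and refine it.

\begin{cor}[CPF Loss]\label{cor:cpf}
Consider a CPF with partition $\sP$ induced by $\sH$.
\begin{enumerate}[label=(\roman*)]
    \item We have $\reg([T])\leq\frac18A\abs\sP(1+\log T)$.
    \item Suppose $\sH\subseteq\sF$ and let $\sQ$ be an induced partition that $\sP$ refines.
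    Extend the weights $\vw_\sS\in\sW$ in any way to the segments above $\sP$.
    Let $V$ be the sum of $\norm{\vw_\sS-\vw_{\mathrm{parent}(\sS)}}$ over the segments strictly below $\sQ$ and at or above $\sP$.
    Then
    \[
        \reg([T])\leq C\log^3(3ns^2T)\left(\kappa n\abs\sQ+(\kappa nsG^2V^2T)^{1/3}\right).
    \]
\end{enumerate}
\end{cor}
\begin{proof}
(i) Let $k:=\abs\sP$, and let $k'\leq\min\{k,T\}$ segments of $\sP$ be visited.
Each has level at most $k$, because inner nodes have at least two children.
Now sum Theorem~\ref{thm:main}(i) over them.
Since $k'\log k\leq k/e+k\log T$, we have $k'\log(8T^2k^2)\leq4k(1+\log T)$.
The total is at most $(2\kappa n+4/\eta)\,k(1+\log T)$, and $2\kappa n+4/\eta\leq A/8$.

(ii) On $\sS\in\sQ$ the CPF is an edited forecaster with base $\vw_\sS$, whose edits are the differences below $\sS$.
Call their cost $V_\sS$, and let $\sS$ be visited $m_\sS$ times.
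Sum Theorem~\ref{thm:main}(ii), using $h\leq s$ and H\"older's inequality $\sum_\sS V_\sS^{2/3}m_\sS^{1/3}\leq V^{2/3}T^{1/3}$.
\end{proof}

The second bound does not involve $\abs\sP$.
It remains informative when $\abs\sP>T$, where \eqref{eq:source} is vacuous.

\subsection{Choosing the Rounding Scheme and the Family $\sF$}
\label{sec:choose}

\paragraph{Forecasts on a Grid.}
The first scheme suits votes, counts and integer scores.

\begin{lem}[Grid]\label{lem:grid}
For $0<\rho\leq D$ there is a rounding scheme with $b=1$, $K=2/\rho$ and $O(D/\rho)$ pieces that fits every $\vw^*$ with $\vx_t^\T\vw^*\in\rho\ZZ\cap\sY_t$.
\end{lem}
\begin{proof}
For $i\in\ZZ$ and $\abs a\leq\rho/2$ let $R(i\rho+a):=i\rho+2\,\mathrm{sgn}(a)\max\{\abs a-\rho/4,0\}$.
This map is $2$-Lipschitz, and $\abs{y-R(y)}$ is at most the distance from $y$ to $\rho\ZZ$.
For $f\in\rho\ZZ$ it equals $f$ on $[f-\rho/4,f+\rho/4]$, whence
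\[
    \abs{R(y)-f}\leq2\max\{\abs{y-f}-\rho/4,\,0\}\leq2(y-f)^2/\rho.
\]
Let $r(y)$ be the projection of $R(y)$ onto $\sY_t$.
Projecting increases neither the distance to $y\in\sY_t$ nor that to $f\in\sY_t$.
Choose $\hat\vw_t(y)$ as an affine function of $r(y)$ with $\vx_t^\T\hat\vw_t(y)=r(y)$, on the line segment between a minimizer and a maximizer of $\vx_t^\T\vw$ over $\sW$.
As $\norm{\vx_t}\leq1$, both \eqref{eq:fit1} and \eqref{eq:fit2} follow.
\end{proof}

\paragraph{Weights from a Codebook.}
Now let the weights lie in a finite set $\sW_0\subseteq\sW$ with at least two elements.
For real features the possible forecasts can be arbitrarily close together.
We handle this by splitting $\vx_t$ into parts of different scales, in the spirit of Frank and Tardos \cite{frank}.

Let $\chi$ be the least number such that
\[
    \norm{\vec P\vx}\leq\chi\max_i\abs{\vx^\T\vd_i}
\]
for all $\vx$ and all linearly independent $\vd_1,\dots,\vd_l\in\sW_0-\sW_0$, where $\vec P$ is the orthogonal projection onto their span.
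This number is finite, at least $1/D$, and depends only on $\sW_0$.

\begin{lem}[Codebook]\label{lem:code}
There is a rounding scheme with $b=n$ and $K=16D\chi^2$, computable in time polynomial in $n$ and $\abs{\sW_0}$, that fits every $\vw^*\in\sW_0$ in every round.
\end{lem}
\begin{proof}
We drop the index $t$.

\medskip\noindent\textit{The decomposition.}
Choose $\vd_1,\vd_2,\dots$ greedily, where $\vd_l$ minimizes $\abs{\vx^\T\vd}$ among the elements of $\sW_0-\sW_0$ outside the span of $\vd_1,\dots,\vd_{l-1}$.
Let $\vec P_l$ project onto the span of $\vd_1,\dots,\vd_l$, with $\vec P_0=\vec0$, and put $\vx^l:=(\vec P_l-\vec P_{l-1})\vx$.
If the process stops after $r<n$ steps, put $\vx^{r+1}:=\vx-\vec P_r\vx$ and pad with zeros.
The parts are orthogonal and sum to $\vx$.

For $\vec0\neq\vd\in\sW_0-\sW_0$ let $l$ be minimal with $\vec P_l\vd=\vd$.
The parts after the $l$-th are orthogonal to $\vd$, and the greedy choice gives $\abs{\vx^\T\vd_i}\leq\abs{\vx^\T\vd}$ for $i\leq l$.
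Therefore
\begin{equation}\label{eq:parts}
    \sum_{i\leq n}\norm{\vx^i}\,\abs{\vd^\T\vx^i}\leq D\sum_{i\leq l}\norm{\vx^i}^2=D\norm{\vec P_l\vx}^2\leq D\chi^2(\vx^\T\vd)^2.
\end{equation}
The outer inequality also holds for $\vd=\vec0$.

\medskip\noindent\textit{The map.}
Let $\gamma_1<\dots<\gamma_q$ be the values of $\vx^\T\vw$ on $\sW_0$, attained at $\vw^{(1)},\dots,\vw^{(q)}$.
Use $\vw^{(1)}$ for $y\leq\gamma_1$ and $\vw^{(q)}$ for $y\geq\gamma_q$.
For $y=(1-\xi)\gamma_i+\xi\gamma_{i+1}$ with $\xi\in[0,1]$ let
\[
    \hat\vw(y):=(1-\mu)\vw^{(i)}+\mu\vw^{(i+1)},\qquad\mu:=\min\{1,\max\{0,2\xi-\tfrac12\}\}.
\]
Put $\delta:=\min_i\abs{y-\gamma_i}\leq\abs{y-f}$.
Since $\abs{\xi-\mu}\leq\min\{\xi,1-\xi\}$, we have $\abs{y-\vx^\T\hat\vw(y)}\leq\delta$, which gives \eqref{eq:fit1}.
A vector $\vw^{(i)}$ with positive coefficient in $\hat\vw(y)$ has $\abs{y-\gamma_i}\leq3\delta$, and so $\abs{\vx^\T(\vw^{(i)}-\vw^*)}\leq4\abs{y-f}$.
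Applying \eqref{eq:parts} to $\vd=\vw^{(i)}-\vw^*$ and using convexity gives \eqref{eq:fit2}.
\end{proof}

For fixed-point weights, $\sW_0=\sW\cap\rho\ZZ^n$ with $\rho\leq D$, we have $\chi\leq n(D/\rho)^n/D$.
Indeed, the norm of each vector of the basis dual to $\vd_1,\dots,\vd_l$ is a ratio of volumes and is at most $D^{l-1}/\rho^l$.
This constant is exponential in $n$, but it does not depend on the features, the trees or $T$.

\paragraph{Forests.}
Let $\sF$ be the union of $M$ hierarchical partitions with at most $H$ levels.
A \emph{forest} selects an induced partition of each and a weight vector for each selected segment, or \emph{leaf}.
Its weight $\vw_t^*$ is the sum of the weights of the $M$ leaves that contain $z_t$.

\begin{cor}[Forests]\label{cor:forest}
Let $\vec0\in\sW$ and $\lambda:=\log(3nMHT)$.
Consider any admissible forest with $k$ leaves in total, whose leaf weights have norm at most $B$.
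\begin{enumerate}[label=(\roman*)]
    \item We have $\reg([T])\leq C\lambda^3\bigl(\kappa n+(\kappa nMHG^2B^2k^2T)^{1/3}\bigr)$.
    \item If all $\vw_t^*$ lie in $\sW_0$ and we use the codebook scheme, then
    \[
        \reg([T])\leq16C\lambda^4\,\kappa n^{3/2}D\chi^2\sqrt{MH}\,(D+kB).
    \]
    \item Let $n=1$, $x_t=1$ and $\sW=[0,1]$. Suppose each leaf votes $0$ or $1$ and the forest forecasts the mean vote. If we use the grid scheme with $\rho=1/M$, then
    \[
        \reg([T])\leq4C\lambda^4\,\kappa\sqrt{MH}\,k.
    \]
\end{enumerate}
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:main} to the tile $[T]$ of the root, with base vector $\vec0$, $s=MH$ and $V\leq kB$.
For (ii) use Lemma~\ref{lem:code}.
For (iii) use Lemma~\ref{lem:grid}, with $D=1$, $K=2M$, $B=1/M$ and $k\geq M$.
\end{proof}

The same proof allows the forest to change over time: each further edit of norm at most $B$ increases $k$ by one.

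\paragraph{Deep Hierarchies.}
The height of a hierarchy matters little.
If it has $N$ indivisible segments, list them in depth-first order, as in \cite{spine}, and put the unions over dyadic intervals of this list into $\sF$ instead.
These have overlap $H':=1+\lceil\log_2N\rceil$, and every segment is a disjoint union of at most $2H'$ of them.
So $H$ can be replaced by $H'$ at the price of a factor $2H'$ in $V$.

\section{Lower Bound}
\label{sec:lower}

One construction shows that the dependence on $V$ is optimal, up to logarithms, both in Theorem~\ref{thm:main}(ii) and in the grid case of Theorem~\ref{thm:main}(iii).
We use the unit ball $\sW$ and losses $\ell_t(y)=(y-\zeta_t)^2$ with $\zeta_t\in\{-1,1\}$.
Assumption~\ref{asm:reg} then holds with $\eta=\frac18$, $G=4$ and $D=2$.

\begin{thm}[Lower Bound]\label{thm:lower}
Let $n,r\geq1$ and $q\geq2$ be integers and let $s$ be a power of two.
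Put $\rho:=1/q$, $T:=rnsq^2$ and $V:=2r\rho\sqrt{ns}$.
There is a union $\sF$ of $s$ partitions with the following property.
For every forecaster there are a sequence and an admissible edited forecaster, with cost at most $V$, no shifts and forecasts in $\rho\ZZ$, against which its expected regret is at least
\[
    \frac{rns}{4e^4}=\frac1{4e^4}\left(\frac{nsV^2T}4\right)^{1/3}=\frac1{8e^4}\cdot\frac{\sqrt{ns}\,V}\rho.
\]
\end{thm}
\begin{proof}
Let $\sZ=[r]\times[s]$ and let $(U_{lc})$ be an $s\times s$ Hadamard matrix.
The $l$-th partition consists of the non-empty sets $\sR_{l,a}^\pm:=\{(a,c):U_{lc}=\pm1\}$, $a\in[r]$.

\medskip\noindent\textit{The competitor.}
Draw $\vec\sigma_{a,c}\in\{-1,1\}^n$ independently and uniformly.
Take base vector $\vec0$ and edits $(\sR_{l,a}^\pm,1,\pm\vth_{l,a})$, where $\vth_{l,a}:=\frac\rho s\sum_cU_{l c}\vec\sigma_{a,c}$.
By orthogonality the weight vector at $(a,c)$ is $\rho\vec\sigma_{a,c}$, and $\sum_l\norm{\vth_{l,a}}^2=\rho^2n$.
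By Cauchy--Schwarz the cost is at most $V$.

\medskip\noindent\textit{The sequence.}
For each triple $(a,c,i)$ play $q^2$ rounds with $z_t=(a,c)$ and $\vx_t=\vec e_i$.
Draw the labels $\zeta_t$ independently with mean $f_t=\rho\sigma$, where $\sigma$ is the $i$-th entry of $\vec\sigma_{a,c}$.
The expected regret in such a round is $\mathbb E(y_t-\rho\sigma)^2\geq\rho^2\Pr[\sigma y_t\leq0]$.

The laws of the past labels under $\sigma=1$ and $\sigma=-1$ have Kullback--Leibler divergence at most $q^2\rho\log\frac{1+\rho}{1-\rho}\leq4$.
By the Bretagnolle--Huber inequality \cite[Section~2.4]{tsybakov}, any test between two equally likely laws with divergence at most $4$ errs with probability at least $e^{-4}/4$.
The expected total regret is thus at least $T\rho^2/(4e^4)=rns/(4e^4)$, and some outcome of the signs and labels attains this average.
\end{proof}

By varying $r$ and $q$ we cover, up to constant factors, all $V$ and $T$ with $ns\leq(nsV^2T)^{1/3}\leq T$.
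The theorem also shows that a logarithmic bound such as Corollary~\ref{cor:forest}(iii) cannot come from a regret bound against all competitors of the same cost, since against those the regret can grow like $T^{1/3}$.

\section{Conclusion}

We have extended the guarantee of Hierarchical Partitioning Forecasters from one pruned hierarchy to sums of hierarchies that may shift over time, with no new assumption on the data and in polynomial time.
The regret is governed by the total norm of the edits that describe the competitor, rather than by the number of segments they create.
It grows like $T^{1/3}$ for real weights and polylogarithmically for quantized ones.
Both rates come from Theorem~\ref{thm:meta}, which needs only bounded overlap and so also applies to gating families that are not hierarchical.

Two questions remain.
The first is whether a polynomial-time forecaster can have regret polynomial in $k$, $n$, $M$ and $\log T$ against forests with unrestricted real weights.
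Our quantized bounds depend polynomially on $1/\rho$, and one would need a polylogarithmic dependence.
The second is whether the probes can be summarized so that the work per round stops growing with time.

\appendix
\section{Specialists and the Online Newton Step}
\label{app}

\paragraph{Overview.}
The two lemmas below are due to \cite{freund} and \cite{hak}, up to the form of the statements.
We prove the versions we use.

\begin{lem}[Specialists]\label{lem:spec}
Let $e$ be an expert of Algorithm~\ref{alg:main} with initial weight $\pi_e$.
For every round $t'$, the sum of $\ell_t(y_t)-\ell_t(y_t^e)$ over the rounds $t\leq t'$ in which $e$ is awake is at most $\eta^{-1}\log(1/\pi_e)$.
\end{lem}
\begin{proof}
At most one segment per level contains $z_t$, so the initial weights of all experts sum to at most $1$.
By Jensen's inequality, the awake experts satisfy
\[
    \sum_e\beta_e\exp(-\eta\ell_t(y_t^e))\leq\exp(-\eta\ell_t(y_t))\sum_e\beta_e.
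\]
So the update does not increase their total weight, and $\beta_e\leq1$ at all times.
Taking logarithms proves the claim.
\end{proof}

\paragraph{Online Newton Step.}
ONS starts at $\vw_1:=\vw_0$ and forecasts $\vw_t^\T\vx_t$.
Let $\nabla_t:=g_t\vx_t$ and $\vec B_t:=(2\kappa/D)^2\vec I+\sum_{\tau\leq t}\nabla_\tau\nabla_\tau^\T$.
The next iterate $\vw_{t+1}$ is the projection of $\vw_t-2\kappa\vec B_t^{-1}\nabla_t$ onto $\sW$ in the norm $\norm\va_{\vec B_t}:=(\va^\T\vec B_t\va)^{1/2}$.

\begin{lem}[ONS]\label{lem:ons}
After $m\geq1$ rounds, the regret of ONS against any $\vw\in\sW$ is at most $2\kappa n(1+\log m)$.
\end{lem}
\begin{proof}
Let $a_t:=\nabla_t^\T(\vw_t-\vw)$.
Projection does not increase the distance to $\vw$, so
\[
    4\kappa a_t\leq\norm{\vw_t-\vw}_{\vec B_t}^2-\norm{\vw_{t+1}-\vw}_{\vec B_t}^2+4\kappa^2\nabla_t^\T\vec B_t^{-1}\nabla_t.
\]
Also $\norm{\vw_t-\vw}_{\vec B_t}^2=\norm{\vw_t-\vw}_{\vec B_{t-1}}^2+a_t^2$.
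Summing over $t$ and arguing as in steps (c) and (d) of Lemma~\ref{lem:real}, we get
\[
    \sum_{t\leq m}\left(a_t-\frac{a_t^2}{4\kappa}\right)\leq\kappa+\kappa\log\frac{\det\vec B_m}{\det\vec B_0}\leq\kappa+\kappa n\log(1+m).
\]
By \eqref{eq:curv} the left side bounds the regret, and the right side is at most $2\kappa n(1+\log m)$.
\end{proof}

\end{document}
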